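# A Short Proof of the Error Bound for Weighted Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The theoretical support for self-paced matrix factorization is an error bound for weighted least-squares factorization (Zhao et al. 2015). Even without weights, the established proof of such a bound needs a covering number estimate and a concentration theorem for sampling without replacement. We give a short proof of the weighted bound that invokes no outside result. The ground truth has low rank and bounded entries, and the noise is fixed but arbitrarily large. The weights have mean one and mean square at most two, and are placed on uniformly random entries. The proof gives explicit constants and improves the exponent of the sampling term from $1/4$ to $1/2$. Two examples show that the random placement cannot be dropped and that the new exponent cannot be raised.

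## Introduction

Matrix factorization (MF) estimates an $m\times n$ matrix $\mathbf Y$, with $m\le n$, from some entries of a noisy copy $\hat{\mathbf Y}=\mathbf Y+\mathbf E$. When these entries are trusted unequally, one chooses a weight matrix $\mathbf W$ that is positive on the observed set $\Omega$ and zero elsewhere, and solves

$$\min_{\mathbf U\in\mathbb R^{m\times r},\,\mathbf V\in\mathbb R^{n\times r}}\big\|\sqrt{\mathbf W}\odot(\hat{\mathbf Y}-\mathbf U\mathbf V^T)\big\|_F^2\quad s.t.\quad \big|[\mathbf U\mathbf V^T]_{ij}\big|\le b. \tag{1}$$

The square root and the product $\odot$ act entrywise. An optimal product $\mathbf Y^*$ is judged by its root mean square error, $\mathrm{RMSE}=\|\mathbf Y^*-\mathbf Y\|_F/\sqrt{mn}$.

The main theorem of Zhao et al. (2015) concerns weights with $\sum w_{ij}=|\Omega|$ and $\sum w_{ij}^2\le2|\Omega|$. It states that, for a constant $C$ and with probability at least $1-2\exp(-n)$,

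$$\mathrm{RMSE}\le\frac{\|\sqrt{\mathbf W}\odot\mathbf E\|_F}{\sqrt{|\Omega|}}+\frac{\|\mathbf E\|_F}{\sqrt{mn}}+Cb\left(\frac{nr\log n}{|\Omega|}\right)^{1/4}. \tag{2}$$

This extends the unweighted theorem of Wang and Xu (2012), in whose setting $\mathbf Y$ is feasible for (1) and the observed positions are uniformly random.

The usual way to such a bound is to show that the sampled loss is close to the full loss for all feasible matrices. This is more than (2) requires. It suffices to consider the part of the error that exceeds the noise, and to show that the sample does not underestimate it. That part is bounded however large the noise is, and its lower tail can be estimated directly.

In this paper we prove (2) along these lines, with $C=7$, for a feasible ground truth and randomly placed weights. The proof consists of two short lemmas and one chain of triangle inequalities. With no further work, it also replaces the fourth root in (2) by a square root.

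## Related Work

### Error Bounds for Matrix Factorization

Srebro, Alon, and Jaakkola (2004) obtained generalization bounds for low-rank prediction by a counting argument. The closest work to ours is that of Wang and Xu (2012), who proved (2) for unit weights. They apply the inequality of Serfling (1974) to the squared loss, take a square root, and use a covering number for bounded low-rank matrices (compare Candès and Plan 2011).

Their proof is the simplest earlier one we know of, and Table 1 compares it with ours. Zhao et al. (2015) defer the weighted proof to a supplement, which we were unable to consult.

Table 1: Ingredients of the two proofs.

| Step | Wang and Xu (unit weights) | This paper (general weights) |
|---|---|---|
| Quantity controlled | Loss, from both sides | Excess error, from one side |
| One fixed matrix | Serfling's inequality | One transposition, and $e^{-x}\le1-x+x^2/2$ |
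| Finite reduction | Covering number estimate | Rounding the two factors |
| Exponent obtained | $1/4$ | $1/2$ |

We retain their plan of a union bound over finitely many matrices. Quantizing the factors is also a known device (Keshavan, Montanari, and Oh 2008; Soni et al. 2016). Square-root rates are known for other estimators and noise models (Foygel and Srebro 2011; Negahban and Wainwright 2012).

### Tail Bounds for Weighted Samples

Serfling's inequality treats unweighted sums. Barber (2024) derived weighted Hoeffding and Bernstein inequalities from supermartingale bounds. We need only a lower tail for nonnegative terms, and for this we borrow the quadratic estimate of the exponential used by Maurer (2003).

The dependence between draws is handled by a special case of the negative association of random permutations (Joag-Dev and Proschan 1983). We prove this case directly, using the symmetrization familiar from Chebyshev's sum inequality. The general lesson that least squares can be analyzed with lower estimates in place of two-sided concentration is emphasized by Mendelson (2015).

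## Weighted Matrix Factorization

### Model Formulation

Let $\mathcal F$ be the set of $m\times n$ matrices of rank at most $r$ with entries in $[-b,b]$, where $r\ge1$ and $b>0$. These are exactly the feasible products in (1). Write $N=|\Omega|$. We work under two assumptions.

1. **Data.** The ground truth $\mathbf Y\in\mathcal F$ and the noise $\mathbf E\in\mathbb R^{m\times n}$ are fixed.
2. **Sampling.** Positive numbers $w_1,\dots,w_N$ are given, with $\sum_t w_t=N$ and $\sum_t w_t^2\le2N$. The positions in $\Omega$ are drawn uniformly without replacement, and the $t$-th position drawn receives weight $w_t$.

The statement of Zhao et al. leaves the probability space implicit. We use the model of Wang and Xu, with the given weights attached to the draws. Proposition 1 below shows that (2) holds for no absolute constant if the weights may instead be tied to arbitrary positions.

For an $m\times n$ matrix $\mathbf A$, put

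$$\|\mathbf A\|=\frac{\|\mathbf A\|_F}{\sqrt{mn}},\qquad \|\mathbf A\|_{\mathbf W}=\frac{\|\sqrt{\mathbf W}\odot\mathbf A\|_F}{\sqrt N}.$$

Each is a root mean square under a probability distribution on the positions. Hence each satisfies the triangle inequality and is monotone in the absolute values of the entries. Each also changes by at most $\delta$ when every entry changes by at most $\delta$.

### Error Bound

**Theorem 1** *Under Assumptions 1 and 2, let $m\le n$ and $\varepsilon=\sqrt{nr\log(n)/N}$. With probability at least $1-\exp(-n)$, every $\mathbf X\in\mathcal F$ satisfies*

$$\|\mathbf X-\mathbf Y\|\le\|\mathbf X-\hat{\mathbf Y}\|_{\mathbf W}+\|\mathbf E\|+24b\varepsilon. \tag{3}$$

*On the same event, every optimal solution of (1) satisfies*

$$\mathrm{RMSE}\le\|\mathbf E\|_{\mathbf W}+\|\mathbf E\|+b\min\{24\varepsilon,\,7\sqrt\varepsilon\}. \tag{4}$$

*In particular, (2) holds with $C=7$.*

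The two noise terms in (4) are exactly those of (2), and there is no further condition on $N$, on the largest weight, or on the size of $\mathbf E$. Since (3) holds throughout $\mathcal F$, it also bounds the error of a local minimum in terms of its objective value.

By conditioning, the theorem extends to random noise independent of $\mathbf W$. It likewise extends to any random $\mathbf W$ that meets the two weight constraints and whose law is invariant under permutations of the $mn$ positions.

### Proof of the Bound

If $n=1$, the two norms coincide and (3) is the triangle inequality. In proving (3) we may therefore take $n\ge2$. We may take $r\le m$, since a larger $r$ leaves $\mathcal F$ unchanged and increases $\varepsilon$. After rescaling all matrices other than $\mathbf W$, we may also take $b=1/2$.

**Lemma 1** *For a fixed matrix $\mathbf D$ with entries in $[0,1]$ and any $s>0$,*

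$$\Pr\big(\|\mathbf D\|_{\mathbf W}<\|\mathbf D\|-s\big)\le\exp(-Ns^2/4).$$

*Proof.* Let $\sigma=\|\mathbf D\|$. We may assume $\sigma>s$, since otherwise the event is empty. Put $\lambda=s/(2\sigma)$. Continue drawing until all $mn$ positions are used, and let $a_j$ be the square of the entry of $\mathbf D$ at the $j$-th position. Set

$$z_j=e^{-\lambda a_j},\qquad P_0=1,\qquad P_t=z_1^{w_1}\cdots z_t^{w_t},$$

so that $P_N=\exp(-\lambda N\|\mathbf D\|_{\mathbf W}^2)$. We claim that

$$\mathbb E P_t\le\mathbb E\big[P_{t-1}z_j^{w_t}\big]\qquad(1\le t\le N,\ 1\le j\le mn). \tag{5}$$

Exchanging $z_j$ and $z_t$ preserves the joint distribution. For $j\ge t$ this gives equality in (5). For $j<t$, let $Q=P_{t-1}/z_j^{w_j}$, which involves neither variable. The exchange shows that the right side of (5) minus the left side equals

$$\tfrac12\,\mathbb E\big[Q\,(z_j^{w_j}-z_t^{w_j})(z_j^{w_t}-z_t^{w_t})\big].$$

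The two differences have the same sign, so (5) follows.

In every ordering, the $a_j$ have average $\sigma^2$ and satisfy $a_j^2\le a_j$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\frac1{mn}\sum_j z_j^{w_t}\le1-\sigma^2\big(\lambda w_t-\tfrac12\lambda^2w_t^2\big)\le\exp\!\big(-\sigma^2(\lambda w_t-\tfrac12\lambda^2w_t^2)\big).$$

Average (5) over $j$ and iterate over $t$. The two weight constraints give

$$\mathbb EP_N\le\exp\!\big(-N\sigma^2(\lambda-\lambda^2)\big).$$

On the event in question, $\|\mathbf D\|_{\mathbf W}^2<\sigma(\sigma-s)$. By Markov's inequality, its probability is at most

$$e^{\lambda N\sigma(\sigma-s)}\,\mathbb EP_N\le e^{N(\lambda^2\sigma^2-\lambda\sigma s)}=e^{-Ns^2/4}.\qquad\square$$

**Lemma 2** *There is a set $\mathcal G\subseteq\mathcal F$ of at most $n^{12nr}$ matrices such that every $\mathbf X\in\mathcal F$ differs from some $\mathbf G\in\mathcal G$ by at most $2/n$ in each entry.*

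*Proof.* For each $\mathbf X\in\mathcal F$, fix a factorization $\mathbf X=\mathbf U\mathbf V^T$ in which $\mathbf U$ has $r$ orthonormal columns. Then $\mathbf V=\mathbf X^T\mathbf U$, so both factors have entries in $[-n,n]$.

Label $\mathbf X$ by the pair of integer matrices $(\lfloor n^3\mathbf U\rfloor,\lfloor n^3\mathbf V\rfloor)$. A label has at most $2nr$ entries, each with at most $2n^4+1\le n^6$ possible values. Form $\mathcal G$ by keeping one matrix for each label that occurs.

If two matrices share a label, their factors differ entrywise by less than $n^{-3}$. Each entry of the matrices is a sum of $r$ products, so these entries differ by at most $r\cdot2n\cdot n^{-3}\le2/n$. $\square$

*Proof of Theorem 1.* For $\mathbf X\in\mathcal F$, define the *excess error* entrywise by

$$\mathbf D_{\mathbf X}=\max\{|\mathbf X-\mathbf Y|-|\mathbf E|,\,0\}.$$

Its entries lie in $[0,1]$ because $b=1/2$. Entrywise, we also have

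$$|\mathbf X-\mathbf Y|\le\mathbf D_{\mathbf X}+|\mathbf E|,\qquad \mathbf D_{\mathbf X}\le|\mathbf X-\hat{\mathbf Y}|,\qquad|\mathbf D_{\mathbf X}-\mathbf D_{\mathbf G}|\le|\mathbf X-\mathbf G|. \tag{6}$$

The matrices $\mathbf D_{\mathbf G}$ with $\mathbf G\in\mathcal G$ do not depend on the sample. Apply Lemma 1 to each of them with $s=8\varepsilon$. Except with probability at most $n^{12nr}n^{-16nr}\le e^{-n}$,

$$\|\mathbf D_{\mathbf G}\|\le\|\mathbf D_{\mathbf G}\|_{\mathbf W}+8\varepsilon\qquad\text{for all }\mathbf G\in\mathcal G. \tag{7}$$

Given $\mathbf X\in\mathcal F$, choose $\mathbf G$ by Lemma 2. We have $2/n\le2\varepsilon$, because $N\le n^2$ and $nr\log n\ge1$. By (6) and (7),

$$\begin{aligned}
\|\mathbf X-\mathbf Y\|-\|\mathbf E\|&\le\|\mathbf D_{\mathbf X}\|\le\|\mathbf D_{\mathbf G}\|+2\varepsilon\le\|\mathbf D_{\mathbf G}\|_{\mathbf W}+10\varepsilon\\
&\le\|\mathbf D_{\mathbf X}\|_{\mathbf W}+12\varepsilon\le\|\mathbf X-\hat{\mathbf Y}\|_{\mathbf W}+12\varepsilon.
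\end{aligned}$$

This is (3) for $b=1/2$, and hence (3) holds in general.

Since $\mathbf Y$ is feasible, an optimal $\mathbf Y^*$ has $\|\mathbf Y^*-\hat{\mathbf Y}\|_{\mathbf W}\le\|\mathbf Y-\hat{\mathbf Y}\|_{\mathbf W}=\|\mathbf E\|_{\mathbf W}$. The RMSE never exceeds $2b$, so the last term of (3) can be replaced by $b\min\{24\varepsilon,2\}$. Finally, $\min\{24\varepsilon,2\}\le\sqrt{48\varepsilon}\le7\sqrt\varepsilon$, which gives (4). $\square$

## Examples

The proof above does not use the following two examples. They test the sampling assumption and the rate.

### Weights Tied to Positions

**Proposition 1** *For every $C$, there is a fully observed instance, with $\mathbf Y\in\mathcal F$ and a deterministic positive $\mathbf W$ meeting both weight constraints, in which every optimal solution violates (2).*

*Proof.* Take $r=b=1$, and take $m=n$ even and so large that $C(\log(n)/n)^{1/4}<1/2$. Let $\mathbf h=(1,-1,\dots,1,-1)$ and $0<\eta<1$. Define the instance by halves.

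- In the upper half, the rows of $\mathbf Y$ are zero, the rows of $\mathbf E$ equal $\mathbf h/10$, and the weights are $2-\eta$.
- In the lower half, the entries of $\mathbf Y$ are one, $\mathbf E$ is zero, and the weights are $\eta$.

Both weight constraints hold, and the right side of (2) is less than $0.7$.

The matrix $\mathbf E$ is itself feasible, and $\|\mathbf E-\hat{\mathbf Y}\|_{\mathbf W}^2=\eta/2$. Hence any limit $\mathbf X$ of optimal solutions as $\eta\to0$ has upper rows $\mathbf h/10$. Its rank is at most one, so its lower rows are multiples of $\mathbf h$ and are orthogonal to the all-ones vector. Thus $\|\mathbf X-\mathbf Y\|\ge1/\sqrt2>0.7$. Since $\mathcal F$ is compact, every optimal solution has RMSE above $0.7$ once $\eta$ is small enough. $\square$

The two weight constraints alone therefore do not imply (2). In particular, the weights that a self-paced algorithm computes from observed losses generally fall outside Assumption 2, and they would need a separate analysis.

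### Noiseless Data

**Proposition 2** *Let $nr\le N\le mn/2$ and $\mathbf Y=\mathbf E=\mathbf 0$. For every $\Omega$ of size $N$, some optimal solution of (1) has $\mathrm{RMSE}\ge b\sqrt{nr/(8N)}$.*

*Proof.* Let $k=\lfloor mn/(2N)\rfloor$, so that $k\ge mn/(4N)$ and $kr\le m$. The $kr$ least observed rows contain at most $krN/m\le nr/2$ observations. Split these rows into $r$ groups of size $k$. Intersecting the groups with the columns gives $nr$ blocks, and at least $nr/2$ of them contain no observation.

Let $\mathbf X$ equal $b$ on the unobserved blocks and zero elsewhere. Rows in the same group coincide, so $\mathbf X\in\mathcal F$. It vanishes on $\Omega$ and is therefore optimal. Moreover,

$$\|\mathbf X\|^2\ge\frac{b^2k\,nr}{2mn}\ge\frac{b^2nr}{8N}.\qquad\square$$

In this range of $N$, the term $24b\varepsilon$ in (4) is thus best possible up to a factor of order $\sqrt{\log n}$.

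## Conclusion

We gave a self-contained proof of the weighted MF bound of Zhao et al. (2015), for a feasible ground truth, arbitrary fixed noise and randomly placed weights. Passing to the excess error leaves only a lower tail to estimate. One transposition handles that tail, and rounding the factors makes the estimate uniform. The same argument improves the fourth-root sampling term to a square root.
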